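# SECOND-ORDER SUBGRADIENTS OF CONVEX INTEGRAL FUNCTIONALS: NECESSARY AND SUFFICIENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $I_f$ be a convex integral functional on $L^p_E$, where $E$ is a separable Banach space, $1\le p<+\infty$, and the measure is finite and complete. Moussaoui and Seeger proved, for reflexive $E$, that second-order Mosco differentiability passes from the integrand $f$ to $I_f$. We determine the exact scope of this rule. First, for every separable $E$, if the second-order Mosco derivative of $I_f$ exists, then the second-order quotients of $f$ converge in measure, and the derivative and the second-order subdifferential of $I_f$ are given by integral formulas. Second, we characterize, in terms of weakly convergent sequences in $L^1_E$, the spaces $E$ for which convergence in measure is always sufficient, and those for which convergence almost everywhere is. Both classes contain the separable reflexive spaces, $L^1[0,1]$, $W^{1,1}$, $L\log L$, and the separable preduals of von Neumann algebras. Neither contains $c_0$, $C[0,1]$, or a certain Schur space of Talagrand.

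## 1. INTRODUCTION

Convex integral functionals
$$x\in L^p_E\mapsto I_f(x):=\int_S f(s,x(s))\,\mu(ds)$$
owe much of their usefulness to the fact that conjugates and subgradients can be computed under the integral sign [Ro, CV]. At the second order, the basic object is the Mosco limit $I_f''(\bar x,\bar y;\cdot)$, as $t\to0^+$, of the quotients
$$\delta_t^2I_f(\bar x,\bar y;h):=\frac{2}{t^2}\big[I_f(\bar x+th)-I_f(\bar x)-t\langle\bar y,h\rangle\big],$$
where $\bar y\in\partial I_f(\bar x)$. We call *Do's rule* the following assertion: if the analogous limit $f''(s,\bar x(s),\bar y(s);\cdot)$ exists for a.e. $s$, then $I_f''(\bar x,\bar y;\cdot)$ exists and
$$I_f''(\bar x,\bar y;h)=\int_S f''(s,\bar x(s),\bar y(s);h(s))\,\mu(ds).\tag{1.1}$$

Do [Do] proved this rule for $E=\mathbb R^d$ and $1<p<+\infty$, using a convergence theorem of Joly and de Thélin [JT]. Moussaoui and Seeger [MS, Theorem 3.1], using a theorem of Salvadori [Sa], extended it to separable reflexive $E$ and $1\le p<+\infty$. They deduced a formula for the second-order subdifferential $\partial^2I_f(\bar x,\bar y)$ [MS, Theorem 3.2].

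For finite dimensional $E$, further second-order results are due to Borwein and Noll [BN], Noll [No], Levy [Le], and Loewen and Zheng [LZ]. Beyond reflexivity, Couvreux [Co] studied integral functionals under slice convergence, which is stronger than Mosco convergence, when $E^*$ is separable (see the account in [Gi]). Giner [Gi] obtained general lower estimates for weak epi-limits of integral functionals.

Here we answer two questions. What does the existence of $I_f''$ require of the integrand? For which separable spaces $E$ is Do's rule true? We work with a finite complete measure and $1\le p<+\infty$.

For every separable $E$, the existence of $I_f''$ forces $f$ to have a second derivative *in measure*, and (1.1) holds with that derivative (Theorem 3.1). The converse holds for all integrands exactly when $E$ has a weak compactness property that we call (T). Do's rule holds exactly when $E$ has a companion property (P) (Theorem 3.2). Reflexive spaces have both properties, so in the setting of [MS] we obtain a necessary and sufficient condition. It is strictly weaker than the hypothesis of Do's rule, even for $E=\mathbb R$.

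Section 2 contains the underlying convergence theorems. Section 3 applies them to second derivatives and second-order subdifferentials. Section 4 examines concrete spaces and an example. A lemma on weak compactness is deferred to the appendix.

## 2. MOSCO CONVERGENCE UNDER THE INTEGRAL SIGN

Throughout, $E$ is a separable real Banach space, $p\in[1,+\infty[$, and $q$ is the conjugate exponent. A measure space $(S,\mathcal A,\mu)$ is always complete, with $0<\mu(S)<+\infty$. The dual of $L^p_E$ is the space $L^q_{E^*}$ of weak\*-measurable functions $S\to E^*$ with norm in $L^q$ [CM]. The symbol $\rightharpoonup$ denotes weak convergence. We use the following known facts.

**(F1)** Let $Y$ be a Polish space and $\Gamma\in\mathcal A\otimes\mathcal B(Y)$. The set of $s$ with nonempty section $\Gamma(s)$ is measurable. On this set there is a sequence of measurable selections whose values are dense in each section [CV, Theorems III.22, III.23].

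**(F2)** Let $Z$ be a separable Banach space and let $H\subset L^p_Z$ be nonempty, closed, and decomposable, i.e., stable under $(z,w)\mapsto 1_Az+1_{S\setminus A}w$ for $A\in\mathcal A$. Then there are $z_i\in H$ such that $H$ is the set of $L^p$ selections of $s\mapsto\operatorname{cl}\{z_i(s):i\in\mathbb N\}$ [HU, Theorem 3.1 and Lemma 1.1].

**(F3)** Relatively weakly compact subsets of $L^1_E$ are uniformly integrable [DU, p. 104]. The functions with values in a fixed weakly compact set form a relatively weakly compact subset of $L^1_E$ [Di1]. A uniformly bounded sequence that converges weakly in $L^1_E$ does so in $L^p_E$, as one sees by truncating the test function.

**(F4)** If $\{u_n\}$ is weakly Cauchy in $E$ and $r_n$ are the Rademacher functions, then $r_nu_n\rightharpoonup0$ in $L^1_E[0,1]$ [BH, Proposition 4.1].

**(F5)** If $E$ is weakly sequentially complete and $H\subset L^1_E$ is relatively weakly compact, then so is $\{1_Ax:x\in H,\ A\in\mathcal A\}$. This combines [Bo, Proposition 10] and [Ta2, Theorem 11], as in [Rd, proof of Theorem 3.2].

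**(F6)** A subset of a Banach space is relatively weakly compact if, for each $\varepsilon>0$, it lies within distance $\varepsilon$ of some weakly compact set (Grothendieck's lemma [Di2, p. 227]).

**Definition 2.1.** Functions $F_n$ on a Banach space $X$ *Mosco converge* to $F$ if, for every $h\in X$,
$$F(h)\le\liminf F_n(h_n)\quad\text{whenever } h_n\rightharpoonup h,\tag{2.1}$$
$$F(h)\ge\limsup F_n(h_n)\quad\text{for some } h_n\to h \text{ in norm}.\tag{2.2}$$
A sequence as in (2.2) is a *recovery sequence*. A family $\{F_t\}_{t>0}$ Mosco converges to $F$ if it does so along every sequence $t_n\to0^+$.

Both conditions pass to subsequences, and a Mosco limit is norm lower-semicontinuous.

Let $\mathcal G$ be the class of $\mathcal A\otimes\mathcal B(E)$-measurable functions $g:S\times E\to[0,+\infty]$ such that each $g(s,\cdot)$ is convex, lower-semicontinuous, and zero at the origin. We write $g(h)$ for $s\mapsto g(s,h(s))$, and we give $Z:=E\times\mathbb R$ the sum norm. The epigraphs of $g(s,\cdot)$ and $g_n(s,\cdot)$ are denoted by $G(s)$ and $G_n(s)$. A *selection* of $G$ is a measurable $z:S\to Z$ with $z(s)\in G(s)$ a.e.

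**Definition 2.2.** Let $g_n,g\in\mathcal G$. We say that $g_n\to g$ *in measure* if, for every open $U\subset Z$ and every convex weakly compact $Q\subset Z$,
$$\mu\{s:G(s)\cap U\ne\emptyset,\ G_n(s)\cap U=\emptyset\}\to0,\tag{2.3}$$
$$\mu\{s:G(s)\cap Q=\emptyset,\ G_n(s)\cap Q\ne\emptyset\}\to0.\tag{2.4}$$

These sets are measurable by (F1). The definition combines the hit-and-miss description of Mosco convergence [Be] with the convergence in probability of random closed sets [SW].

Suppose $g_n(s,\cdot)$ Mosco converges for a.e. $s$. The limit is
$$g(s,d)=\sup_k\,\liminf_n\,\inf_{d'}\big[g_n(s,d')+k\|d-d'\|\big],$$
so $g\in\mathcal G$ after a change on a null set. By the Eberlein–Šmulian theorem and Definition 2.1, almost every $s$ belongs to only finitely many of the sets in (2.3) and (2.4). Thus convergence a.e. implies convergence in measure.

**Lemma 2.1.** *Suppose $g_n\to g$ in measure. Then every selection $z\in L^p_E\times L^1$ of $G$ is the limit, in that space, of selections $z_n$ of $G_n$. Moreover, $g$ is unique up to a null subset of $S$.*

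*Proof.* Put $\rho_n(s)=\operatorname{dist}(z(s),G_n(s))$. Cover $Z$ by countably many open balls $U_j$ of diameter $\varepsilon$. If $z(s)\in U_j$ and $\rho_n(s)>\varepsilon$, then $G_n(s)$ misses $U_j$. Hence $\rho_n\to0$ in measure by (2.3). Choose a selection $z_n$ of $G_n$ with $\|z_n-z\|\le\rho_n+1/n$ on $\{\rho_n\le1\}$ and $z_n=0$ elsewhere. Dominated convergence, applied to each component, gives the first claim.

Let $g'$ be a second limit, with epigraphs $G'(s)$, and suppose that $G\subset G'$ fails on a non-null set. By separability, there is an open ball $U$ such that
$$B=\{s:G(s)\cap U\neq\emptyset,\ G'(s)\cap\overline U=\emptyset\}$$
has positive measure. Take a selection $z$ of $G$ that lies in $U$ on $B$ and vanishes elsewhere, and take $z_n\to z$ as above. Prokhorov's theorem gives a compact convex $L\subset Z$ with $\mu\{z_n\notin L\}\le\mu(B)/2$ for all $n$. Then $Q=L\cap\overline U$ violates (2.4) for $g'$. $\square$

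Our first theorem is a converse to the results of [JT] and [Sa]. It needs no assumption on $E$ beyond separability. Steps 1 and 3 follow the usual localization method for integral representation (cf. [BD]). The main point is Step 2.

**Theorem 2.1.** *Let $g_n\in\mathcal G$, and suppose that $I_{g_n}$ Mosco converges on $L^p_E$ to some function $\Phi$. Then there is $g\in\mathcal G$, depending only on $\Phi$, such that $\Phi=I_g$ and $g_n\to g$ in measure.*

*Proof.* The function $\Phi$ is nonnegative, convex, lower-semicontinuous, and $\Phi(0)=0$.

*Step 1: weak convergence of the densities.* Let $\{h_n\}$ be a recovery sequence for $h\in\operatorname{dom}\Phi$, and let $A\in\mathcal A$. By (2.1),
$$\Phi(1_Ah)\le\liminf\int_Ag_n(h_n)\,d\mu,$$
and likewise for $S\setminus A$. If $k_n$ and $l_n$ are recovery sequences for $1_Ah$ and $1_{S\setminus A}h$, then $1_Ak_n+1_{S\setminus A}l_n\to h$. Hence $\Phi(h)\le\Phi(1_Ah)+\Phi(1_{S\setminus A}h)$. Together these inequalities give $\int_Ag_n(h_n)\,d\mu\to\Phi(1_Ah)$.

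By the Vitali–Hahn–Saks theorem, $g_n(h_n)$ converges weakly in $L^1$ to a function $Th\ge0$, characterized by $\int_ATh\,d\mu=\Phi(1_Ah)$ for all $A$.

Let $k\in\operatorname{dom}\Phi$ have recovery sequence $\{k_n\}$, and let $\lambda:S\to[0,1]$ be measurable. Applying (2.1) to $1_A(\lambda h_n+(1-\lambda)k_n)$, we find that $\lambda h+(1-\lambda)k\in\operatorname{dom}\Phi$ and
$$T(\lambda h+(1-\lambda)k)\le\lambda Th+(1-\lambda)Tk.\tag{2.5}$$

*Step 2: $g_n(h_n)\to Th$ in the norm of $L^1$.* Fix $N\ge1$. For $0\le j\le N$, let $h^j=(j/N)h$ and $a^j=Th^j$. Choose recovery sequences $\{h^j_n\}$ for $h^j$, with $h^0_n=0$ and $h^N_n=h_n$. Put
$$b^j_n=g_n(h^j_n)-a^j,\qquad \Delta_j=a^{j+1}-a^j\quad(0\le j<N),\qquad\Delta_{-1}=0.$$
Then $b^j_n\rightharpoonup0$ in $L^1$ and $b^0_n=0$. For $0\le j<N$ and measurable $\tau:S\to[0,1]$,
$$T(h^j+\tau h/N)\ge a^j+\tau\Delta_{j-1}.\tag{2.6}$$
This is trivial for $j=0$. For $j\ge1$ it follows from (2.5) and
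$$h^j=\frac1{1+\tau}\,(h^j+\tau h/N)+\frac\tau{1+\tau}\,h^{j-1}.$$
Taking $\tau=1$ shows that $\Delta_j\ge\Delta_{j-1}$.

Fix $j<N$, and put $\ell_j=\limsup_n\|b^{j+1}_n-b^j_n\|_1$ and $A_n=\{b^{j+1}_n<b^j_n\}$. Pass to a subsequence that realizes $\ell_j$ and along which $1_{A_n}\to\tau$ weak\* in $L^\infty$. The functions
$$k_n=1_{A_n}h^{j+1}_n+1_{S\setminus A_n}h^j_n$$
converge weakly in $L^p_E$ to $h^j+\tau h/N$, and
$$g_n(k_n)=a^j+1_{A_n}\Delta_j+\tfrac12(b^j_n+b^{j+1}_n)-\tfrac12|b^{j+1}_n-b^j_n|.$$
Therefore (2.1) and (2.6) give
$$\int_S(a^j+\tau\Delta_{j-1})\,d\mu\le\int_S(a^j+\tau\Delta_j)\,d\mu-\frac{\ell_j}2 .$$
Thus $\ell_j\le2\int_S(\Delta_j-\Delta_{j-1})\,d\mu$. Summing over $j$,
$$\limsup_n\|g_n(h_n)-Th\|_1\le2\int_S\Delta_{N-1}\,d\mu=2\Big[\Phi(h)-\Phi\big((1-\tfrac1N)h\big)\Big].$$
Let $N\to\infty$ and use the lower-semicontinuity of $\Phi$.

*Step 3: the integrand.* Consider
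$$\mathcal E=\Big\{(h,\alpha)\in L^p_E\times L^1:\ \Phi(1_Ah)\le\int_A\alpha\,d\mu\ \text{ for all }A\in\mathcal A\Big\}.$$
Equivalently, $(h,\alpha)\in\mathcal E$ when $h\in\operatorname{dom}\Phi$ and $Th\le\alpha$. This set is closed and contains $0$. By (2.5) it is convex and decomposable.

Apply (F2) to $\mathcal E\cap L^p_Z$, and put $G(s)=\operatorname{cl}\{z_i(s):i\in\mathbb N\}$. The second components of the $z_i$ are nonnegative a.e. The zero function, the rational convex combinations of the $z_i$, and the functions $z_i+(0,r)$ with rational $r\ge0$ are selections of $G$. Hence, after a change on a null set, $G(s)$ is the epigraph of $g(s,\cdot)$ for some $g\in\mathcal G$.

A function $z\in L^p_E\times L^1$ belongs to $\mathcal E$ if and only if all its truncations $1_{\{\|z\|\le m\}}z$ do, that is, if and only if it is a selection of $G$. Since $\Phi(h)=\inf\{\int\alpha\,d\mu:(h,\alpha)\in\mathcal E\}$, we obtain $\Phi=I_g$ and $Th=g(h)$.

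*Step 4: convergence in measure.* By Step 2, every bounded selection $z=(h,\alpha)$ of $G$ is the limit in $L^p_E\times L^1$ of the selections
$$z_n=\big(h_n,\ g_n(h_n)+\alpha-g(h)\big)\tag{2.7}$$
of $G_n$. If $U$ is open and bounded, take $z(s)\in U$ wherever $G(s)$ meets $U$, and $z(s)=0$ elsewhere. This gives (2.3). A general open set is an increasing union of bounded ones, so (2.3) holds for it too.

Let $Q\neq\emptyset$ be convex and weakly compact, and let $B_n$ be the set in (2.4). The function
$$\eta(s)=\inf\{\operatorname{dist}(w,Q):w\in G(s)\}$$
is measurable and bounded. It is positive wherever $G(s)$ misses $Q$, and in particular on every $B_n$.

Given $\delta>0$, choose a selection $z$ of $G$ with $\operatorname{dist}(z,Q)\le\eta+\delta$. It is bounded, so we may form $z_n$ as in (2.7). Let $w_n$ be a selection of $G_n$ that lies in $Q$ on $B_n$ and equals $z_n$ elsewhere. Up to a term tending to zero in norm, $w_n$ is $1_{B_n}w_n+1_{S\setminus B_n}z$. By (F3), some subsequence realizing $\limsup\int_{B_n}\eta\,d\mu$ therefore satisfies $w_n\rightharpoonup w$ in $L^p_E\times L^1$.

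Condition (2.1), applied on each $A\in\mathcal A$, shows that $w\in\mathcal E$. The functional $w\mapsto\int\operatorname{dist}(w,Q)\,d\mu$ is convex and continuous, so along this subsequence
$$\int_S\eta\,d\mu\le\int_S\operatorname{dist}(w,Q)\,d\mu\le\liminf\int_{S\setminus B_n}(\eta+\delta)\,d\mu .$$
Hence $\limsup\int_{B_n}\eta\,d\mu\le\delta\mu(S)$. Since $\delta$ is arbitrary and $B_n\subset\{\eta>0\}$, we get $\mu(B_n)\to0$. $\square$

The passage from integrands to integrals depends on the geometry of $E$.

**Definition 2.3.** A sequence of measurable functions $x_n:S\to E$ *escapes pointwise* if, for a.e. $s$, the sequence $\{x_n(s)\}$ has no weakly convergent subsequence. It *escapes in measure* if $\mu\{x_n\in K\}\to0$ for every weakly compact $K\subset E$.

The space $E$ has *property* (P) if, on any measure space, no uniformly bounded weakly convergent sequence in $L^1_E$ escapes pointwise. It has *property* (T) if no such sequence escapes in measure.

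A sequence that escapes pointwise also escapes in measure. If $\{u_n\}$ is weakly Cauchy but not weakly convergent, then the sequence $r_nu_n$ in (F4) escapes pointwise. Hence
$$\text{reflexive}\ \Longrightarrow\ \text{(T)}\ \Longrightarrow\ \text{(P)}\ \Longrightarrow\ \text{weakly sequentially complete}.\tag{2.8}$$
Property (T) is a sequential variant of the tightness property $(\delta\mathcal S)$ studied in [BH, Rd].

**Theorem 2.2.** *Let $g_n,g\in\mathcal G$. Assume one of the following:*

(i) *$E$ has property* (P)*, and $g_n(s,\cdot)$ Mosco converges to $g(s,\cdot)$ for a.e. $s$;*

(ii) *$E$ has property* (T)*, and $g_n\to g$ in measure.*

*Then $I_{g_n}$ Mosco converges to $I_g$ on $L^p_E$.*

*Proof.* When $I_g(h)<+\infty$, Lemma 2.1 applied to $z=(h,g(h))$ gives (2.2). Suppose (2.1) fails. Along a subsequence, we have $h_n\rightharpoonup h$ and $I_{g_n}(h_n)\le\beta<I_g(h)$.

We first truncate. Let $C_{n,m}=\{\|h_n\|+g_n(h_n)\le m\}$. The functions $1_{C_{n,m}}(h_n,g_n(h_n))$ are selections of $G_n$ bounded by $m$. By (2.8) and (F5), a subsequence converges weakly in $L^1_Z$ to some $(h^m,\alpha^m)$. We have $\int\alpha^m\,d\mu\le\beta$. By Chebyshev's inequality and uniform integrability,
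$$\|h^m-h\|_1\le\sup_n\int_{S\setminus C_{n,m}}\|h_n\|\,d\mu\longrightarrow0\qquad(m\to\infty).$$
Fatou's lemma gives an $m$ with $I_g(h^m)>\beta$. Fix this $m$ and relabel. We now have selections $z_n=(x_n,\alpha_n)$ of $G_n$, bounded by $m$, whose weak limit $z$ in $L^1_Z$ is not a selection of $G$.

Choose $\varepsilon>0$ such that $B=\{s:\operatorname{dist}(z(s),G(s))\ge2\varepsilon\}$ has positive measure. Apply the separation theorem, and then (F1) in the unit ball of $Z^*$ with its weak\* topology. This gives a weak\*-measurable $v:B\to Z^*$ with $\|v\|\le1$ and
$$\langle v(s),w\rangle\le\langle v(s),z(s)\rangle-2\varepsilon\quad\text{for all }s\in B,\ w\in G(s).\tag{2.9}$$
Put $A_n=\{s\in B:\langle v(s),z_n(s)-z(s)\rangle\ge-\varepsilon\}$. We have
$$\int_B\langle v,z_n-z\rangle\,d\mu\le(2m+\varepsilon)\mu(A_n)-\varepsilon\mu(B).$$
The left side tends to zero, so $\liminf\mu(A_n)>0$.

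Assume (i). Let $s$ be a point of Mosco convergence, and suppose $x_{n_k}(s)$ converges weakly, with $s\in A_{n_k}$ for all $k$. A further subsequence of $z_{n_k}(s)$ converges weakly to a point $w\in G(s)$. This point satisfies $\langle v(s),w-z(s)\rangle\ge-\varepsilon$, contrary to (2.9). Thus part (a) of Lemma A in the appendix applies, and contradicts (P).

Assume (ii). Let $K\subset E$ be weakly compact and $Q=\overline{\operatorname{co}}\,K\times[0,m]$. The set $Q$ is compact and metrizable in the weak topology, so $C(Q)$ is separable. Hence $Z^*$ has a countable subset $D$ that is dense for the seminorm $|u|_Q=\sup_{w\in Q}|\langle u,w\rangle|$. For $u\in D$ and rational $c$, put
$$Q_{u,c}=\{w\in Q:\langle u,w\rangle\ge c\},$$
$$B_{u,c}=\Big\{s\in B:\ |v(s)-u|_Q<\tfrac\varepsilon4,\quad \tfrac54\varepsilon<\langle v(s),z(s)\rangle-c<\tfrac74\varepsilon\Big\}.$$
These countably many measurable sets cover $B$.

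Let $s\in B_{u,c}$. By (2.9), $G(s)$ misses $Q_{u,c}$. If also $s\in A_n$ and $x_n(s)\in K$, then $z_n(s)\in G_n(s)\cap Q_{u,c}$. By (2.4), $\mu(B_{u,c}\cap A_n\cap\{x_n\in K\})\to0$ for each $(u,c)$. Therefore $\mu(A_n\cap\{x_n\in K\})\to0$, and Lemma A(b) contradicts (T). $\square$

## 3. SECOND-ORDER ANALYSIS OF INTEGRAL FUNCTIONALS

We call $(f,\bar x,\bar y)$ an *admissible triple* if:

- $f:S\times E\to\mathbb R\cup\{+\infty\}$ is $\mathcal A\otimes\mathcal B(E)$-measurable, and each $f(s,\cdot)$ is proper, convex, and lower-semicontinuous;
- $\bar x\in L^p_E$ and $f(\cdot,\bar x(\cdot))\in L^1$;
- $\bar y\in L^q_{E^*}$ and $\bar y(s)\in\partial f(s,\bar x(s))$ for all $s$.

For reflexive $E$ this is the setting of [MS, Theorem 3.1]. The integrands
$$\varphi_t(s,d):=\frac2{t^2}\big[f(s,\bar x(s)+td)-f(s,\bar x(s))-t\langle\bar y(s),d\rangle\big]$$
belong to $\mathcal G$, and $\delta^2_tI_f(\bar x,\bar y;\cdot)=I_{\varphi_t}$.

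**Definition 3.1.** An integrand $f''_\mu\in\mathcal G$ is the *second derivative in measure* of $f$ at $\bar x$ relative to $\bar y$ if $\varphi_{t_n}\to f''_\mu$ in measure for every sequence $t_n\to0^+$.

This derivative is unique by Lemma 2.1. If $f''(s,\bar x(s),\bar y(s);\cdot)$ exists for a.e. $s$, then $f''_\mu$ exists and coincides with it.

**Theorem 3.1.** *Let $E$ be any separable Banach space, and let $(f,\bar x,\bar y)$ be admissible. If the Mosco limit $I''_f(\bar x,\bar y;\cdot)$ exists, then $f''_\mu$ exists and*
$$I_f''(\bar x,\bar y;h)=\int_Sf''_\mu(s,h(s))\,\mu(ds)\quad\text{for all }h\in L^p_E.\tag{3.1}$$

*Proof.* Apply Theorem 2.1 to $g_n=\varphi_{t_n}$. The resulting integrand depends only on $I_f''(\bar x,\bar y;\cdot)$, and hence not on the sequence $t_n\to0^+$. $\square$

We now come to the main result. Its necessity part encodes an escaping sequence in a single integrand, with one term at each of a sequence of widely separated scales.

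**Theorem 3.2.** *Let $E$ be a separable Banach space and $p\in[1,+\infty[$.*

(a) *The equivalence*
$$I_f''(\bar x,\bar y;\cdot)\text{ exists}\iff f''_\mu\text{ exists}\tag{3.2}$$
*holds for all measure spaces and all admissible triples if and only if $E$ has property* (T).

(b) *Do's rule holds for all measure spaces and all admissible triples if and only if $E$ has property* (P).

*When the relevant property fails, there is a counterexample in which $\bar x=0$, $\bar y=0$, and every $f(s,\cdot)$ is finite and $1$-Lipschitz.*

*Proof.* Sufficiency follows from Theorems 2.2 and 3.1.

For necessity, let $x_n\rightharpoonup x$ in $L^1_E$ be a uniformly bounded sequence that escapes in measure (case (a)) or pointwise (case (b)). After adding a constant vector and rescaling, we may assume that $x\ne0$ and $\|x_n(s)\|\le1$ for all $s$. Put $t_n=4^{-n^2}$ and
$$f(s,d):=\inf_\theta\Big\{\sum_{j\ge1}\theta_jt_j^2+\Big\|d-\sum_{j\ge1}\theta_jt_jx_j(s)\Big\|\Big\},$$
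where $\theta$ ranges over the finitely supported sequences in $[0,1]$.

Each $f(s,\cdot)$ is convex, $1$-Lipschitz, nonnegative, and zero at the origin. Rational sequences $\theta$ suffice, so $f$ is measurable. Thus $(f,0,0)$ is admissible. With $\rho_j=t_j/t$,
$$\varphi_t(s,d)=2\inf_\theta\Big\{\sum_j\theta_j\rho_j^2+\frac1t\Big\|d-\sum_j\theta_j\rho_jx_j(s)\Big\|\Big\}.\tag{3.3}$$

For small $t$, define $n=n(t)\ge2$ by $\sqrt{t_nt_{n+1}}<t\le\sqrt{t_{n-1}t_n}$. Then $n(t)\to\infty$ as $t\to0^+$, and
$$t\le4^{-n},\qquad\rho_j\ge\tfrac12\,4^n\quad(j<n),\qquad\sum_{j>n}\rho_j\le4^{-n}.$$
Let $M\ge1$ and $\varphi_t(s,d)<2M$. Choose $\theta$ for which the expression in braces in (3.3) is less than $M$. Then
$$\Big\|d-\sum_j\theta_j\rho_jx_j(s)\Big\|\le M4^{-n},\qquad\sum_{j<n}\theta_j\rho_j\le2M4^{-n},\qquad(\theta_n\rho_n)^2\le M.$$
Consequently,
$$\varphi_t(s,d)<2M\ \Longrightarrow\ \|d-c\,x_{n(t)}(s)\|\le M4^{1-n(t)}\ \text{ for some }c\in[0,M].\tag{3.4}$$

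Let $\psi$ be the indicator function of $\{0\}\subset E$. We claim that $\varphi_t\to\psi$, in measure in case (a) and a.e. in case (b). Since $\varphi_t\le\psi$, only (2.4), respectively (2.1), needs proof.

In case (b), suppose that $\tau_k\to0^+$, $d_k\rightharpoonup d\ne0$, and $\varphi_{\tau_k}(s,d_k)$ is bounded. By (3.4), $c_kx_{n(\tau_k)}(s)\rightharpoonup d$ for some bounded $c_k\ge0$. Along a subsequence $c_k\to c$, and $c>0$ because $d\neq0$. Thus $\{x_n(s)\}$ has a weakly convergent subsequence, which happens only on a null set.

In case (a), let $Q$ be a convex weakly compact set that misses $\{0\}\times\mathbb R_+$. The projection $K$ of $Q\cap(E\times\mathbb R_+)$ on $E$ is weakly compact and does not contain $0$. We may assume that it is nonempty. Choose $\delta>0$ with $\|d\|\ge2\delta$ on $K$, and $M\ge1$ with $Q\subset E\times\,]-\infty,2M[$.

Suppose $t$ is small and the epigraph of $\varphi_t(s,\cdot)$ meets $Q$. Then (3.4) holds with some $d\in K$ and $c\ge\delta$. With $n=n(t)$ and $K'=[0,1/\delta]K$, this gives
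$$\operatorname{dist}(x_n(s),K')\le\varepsilon_n:=M4^{1-n}/\delta .$$
Choose norm compact sets $L_n$ with $\mu\{x_n\notin L_n\}\le1/n$. By (F6), the set
$$\bigcup_n\{d\in L_n:\operatorname{dist}(d,K')\le\varepsilon_n\}$$
is relatively weakly compact. Since $\{x_n\}$ escapes in measure, $\mu\{\operatorname{dist}(x_n,K')\le\varepsilon_n\}\to0$. This proves (2.4) and the claim.

In both cases $f''_\mu=\psi$. If $I''_f(0,0;\cdot)$ existed, Theorem 3.1 would give $I''_f(0,0;x)=+\infty$. But $x_n\rightharpoonup x$ in $L^p_E$ by (F3), and $\varphi_{t_n}(s,x_n(s))\le2$ by (3.3). This contradicts (2.1), so $I_f''(0,0;\cdot)$ does not exist. $\square$

We turn to the second-order subdifferential
$$\partial^2I_f(\bar x,\bar y):=\big\{z\in L^q_{E^*}:\langle z,h\rangle\le[I''_f(\bar x,\bar y;h)]^{1/2}\ \text{ for all }h\in L^p_E\big\}.$$
Suppose $g=f''_\mu$ exists. We have $\varphi_t(s,\lambda d)=\lambda^2\varphi_{\lambda t}(s,d)$ for $\lambda>0$. By uniqueness of limits in measure, outside a null set,
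$$g(s,\lambda d)=\lambda^2g(s,d)\quad\text{for all }d\in E\text{ and all rational }\lambda>0.$$
Monotonicity along rays extends this to all $\lambda>0$. Define
$$\partial^2_\mu f(s):=\{u\in E^*:\langle u,d\rangle\le g(s,d)^{1/2}\text{ for all }d\in E\},$$
$$\gamma(s,u):=\sup\{\langle u,d\rangle:g(s,d)\le1\}.$$
By homogeneity, $\gamma(s,\cdot)$ is the gauge of $\partial^2_\mu f(s)$: for $\lambda>0$, one has $u\in\lambda\,\partial^2_\mu f(s)$ if and only if $\gamma(s,u)\le\lambda$. Let $\Lambda$ be the set of measurable $\lambda:S\to\mathbb R_+$ with $\int\lambda^2d\mu=1$.

The next result extends the formula of [MS, Theorem 3.2] to every case in which its left side is defined.

**Theorem 3.3.** *Let $E$ be any separable Banach space, let $(f,\bar x,\bar y)$ be admissible, and suppose that $I''_f(\bar x,\bar y;\cdot)$ exists. Then*
$$\partial^2I_f(\bar x,\bar y)=\Big\{z\in L^q_{E^*}:\int_S\gamma(s,z(s))^2\,\mu(ds)\le1\Big\}=\operatorname{cl}\bigcup_{\lambda\in\Lambda}\big\{z\in L^q_{E^*}:z(s)\in\lambda(s)\,\partial^2_\mu f(s)\text{ a.e.}\big\},$$
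*where the closure is taken in norm.*

*Proof.* Call the three sets $C_1,C_2,C_3$. The inclusion $C_3\subset C_1$ follows from (3.1), the Cauchy–Schwarz inequality, and the closedness of $C_1$.

By (F1) and truncation, there are bounded measurable functions $d_1=0,d_2,\dots$ whose values at $s$ form a dense subset of $\{g(s,\cdot)\le1\}$. For $z\in L^q_{E^*}$, the functions $\gamma_N=\max_{i\le N}\langle z,d_i\rangle$ increase to $\gamma(\cdot,z(\cdot))$, which is therefore measurable. Write $\gamma_N=\langle z,e_N\rangle$, where $e_N(s)$ is the first maximizing $d_i(s)$.

If $z\in C_1$, put $m_N=\min(\gamma_N,N)$ and $h=m_Ne_N$. Then
$$\int_S m_N^2\,d\mu\le\langle z,h\rangle\le I_g(h)^{1/2}\le\Big(\int_S m_N^2\,d\mu\Big)^{1/2}.$$
Thus $\int m_N^2\,d\mu\le1$, and monotone convergence gives $z\in C_2$.

If $z\in C_2$ and $0<r<1$, choose the constant $c>0$ for which $\lambda=[r^2\gamma(\cdot,z(\cdot))^2+c]^{1/2}$ belongs to $\Lambda$. Then $rz(s)\in\lambda(s)\,\partial^2_\mu f(s)$ a.e. Letting $r\to1$ gives $z\in C_3$. $\square$

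There is also a counterpart of the dual formula [MS, (3.9)].

**Corollary 3.1.** *Under the assumptions of Theorem 3.3, put $\Psi_t=\delta^2_t(I_f)^*(\bar y,\bar x;\cdot)$ and $\Psi(v)=\int_S\gamma(s,v(s))^2\mu(ds)$. Let $t_n\to0^+$ and $v\in L^q_{E^*}$. Then:*

(a) *$\Psi(v)\le\liminf\Psi_{t_n}(v_n)$ whenever $v_n\to v$ weak\*;*

(b) *$\limsup_n\inf_V\Psi_{t_n}\le\Psi(v)$ for every neighbourhood $V$ of $v$ in the Mackey topology $\tau(L^q_{E^*},L^p_E)$.*

*Proof.* Put $F_n=\frac12I_{\varphi_{t_n}}$ and $F=\frac12I_g$. Direct calculation gives $F_n^*=\frac12\Psi_{t_n}$. By homogeneity, $F^*$ is half the squared gauge of $\partial^2I_f(\bar x,\bar y)$, so $F^*=\frac12\Psi$ by Theorem 3.3. Part (a) follows by testing $F^*_n(v_n)$ on recovery sequences.

For (b), assume that $m:=F^*(v)+1$ is finite. Choose an absolutely convex weakly compact $W\subset L^p_E$, with support function $\sigma_W$, such that $V\supset\{v':\sigma_W(v-v')\le1\}$. Since $\sigma_W$ is Mackey continuous, Fenchel's duality theorem gives
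$$\inf_{v'}\big[F_n^*(v')+m\sigma_W(v-v')\big]=\max_{h\in mW}\big[\langle v,h\rangle-F_n(h)\big].$$
By weak compactness and (2.1), the upper limit of the right side is at most $F^*(v)<m$. As $F_n^*\ge0$, near-minimizers on the left lie in $V$ for large $n$. $\square$

## 4. APPLICATIONS

**4.1. Nonreflexive state spaces.** Theorem 3.2 decides the validity of Do's rule in many classical spaces. We begin with positive results. For $E=L^1$, the tightness established in the next proof is known from [BH, Bo].

**Proposition 4.1.** *Property* (T)*, and hence Do's rule and the equivalence* (3.2)*, hold in every closed subspace of:*

(a) *a separable predual of a von Neumann algebra, regarded as a real space;*

(b) *an Orlicz space $L^\Theta[0,1]$, where $\Theta$ is an $N$-function satisfying the $\Delta_2$ condition.*

*This includes $\ell^1$, $L^1[0,1]$, $W^{1,1}(\Omega)$ for open $\Omega\subset\mathbb R^N$, the trace class on $\ell^2$, and $L\log L[0,1]$.*

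*Proof.* Property (T) passes to closed subspaces, so let $E$ be a space in (a) or (b). Normalize $\mu(S)=1$, and let $x_n\rightharpoonup x$ in $L^1_E$ with $\|x_n(s)\|\le C$. We shall find a decreasing sequence of continuous functions $\rho_k:E\to\mathbb R_+$ with two properties. First, a bounded set on which $\rho_k\to0$ uniformly is relatively weakly compact. Second,
$$\sup_n\int_S\rho_k(x_n(s))\,\mu(ds)\to0\qquad(k\to\infty).\tag{4.1}$$
This suffices. Indeed, choose $k_i$ so that the supremum is at most $4^{-i}$. Then
$$K=\{d:\|d\|\le C,\ \rho_{k_i}(d)\le2^{-i}\text{ for all }i\ge2\}$$
is relatively weakly compact, and $\mu\{x_n\in K\}\ge1/2$ by Chebyshev's inequality.

(a) Let $E=\mathcal M_*$, choose a faithful normal state $\omega$ on $\mathcal M$, and put
$$\rho_k(d)=\sup\{|d(a)|:a\in\mathcal M,\ \|a\|\le1,\ \omega(a^*a+aa^*)\le1/k\}.$$
Akemann's criterion says that a bounded subset of the predual is relatively weakly compact if and only if $\rho_k\to0$ uniformly on it ([Ak]; see [Tk, Section III.5]).

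The space $L^1_E$ is the predual of $L^\infty(\mu)\bar\otimes\mathcal M$ [Tk, Section IV.7]. Let $\tilde\rho_k$ be the corresponding functions for the faithful normal state $\mu\otimes\omega$. Testing on simple $\mathcal M$-valued functions gives $\int\rho_k(y(s))\,\mu(ds)\le\tilde\rho_k(y)$ for simple $y$, and hence for all $y\in L^1_E$. Akemann's criterion in $L^1_E$ now yields (4.1).

(b) Put $\rho_k(d)=k\int_0^1\Theta(|d(r)|/k)\,dr$. Under $\Delta_2$, Andô's criterion [An] says that a bounded subset of $L^\Theta$ over a finite measure space is relatively weakly compact if and only if these functions tend to zero uniformly on it.

Every subsequence of $\{x_n\}$ has convex combinations $y_j\to x$ in $L^1_E$. By $\Delta_2$, the modular $\rho_1$ is continuous and bounded on bounded sets, so $\int\rho_1(y_j-x)\,d\mu\to0$. By $\Delta_2$ again, $y_j\to x$ in $L^\Theta(S\times[0,1])$. Thus $x_n\rightharpoonup x$ in that space. Andô's criterion there, together with Fubini's theorem, gives (4.1). $\square$

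In the opposite direction, reflexivity cannot be weakened among spaces that do not contain $\ell^1$.

**Proposition 4.2.** *Let $p\in[1,+\infty[$.*

(a) *If the separable space $E$ is not weakly sequentially complete, Do's rule fails for some Lipschitz integrand on $S=[0,1]$ with Lebesgue measure. This applies to $c_0$ and $C[0,1]$.*

(b) *If the separable space $E$ contains no copy of $\ell^1$, then Do's rule holds for all admissible triples, on all measure spaces, if and only if $E$ is reflexive.*

(c) *Do's rule fails in some separable space with the Schur property.*

*Proof.* For (a), use the sequence $r_nu_n$ of (F4) in the proof of Theorem 3.2. For (b), Rosenthal's $\ell^1$ theorem [Di2] shows that a weakly sequentially complete space without $\ell^1$ is reflexive.

For (c), Talagrand [Ta1] constructed a separable Schur space $E$ and a weakly null sequence in $L^1_E$ such that $\|x_n(s)\|=1$ and $\|x_n(s)-x_m(s)\|\ge1$ for all $s$ and $n\ne m$. Rodríguez [Rd, Theorem 2.9] used this sequence to show that $E$ fails $(\delta\mathcal S)$. By the Schur property it escapes pointwise, so (P) fails. $\square$

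Recall that $E$ is *strongly weakly compactly generated* if it has an absolutely convex weakly compact subset $W$ with the following property: for every weakly compact $K$ and every $\varepsilon>0$, the set $K$ lies within distance $\varepsilon$ of some multiple of $W$.

**Proposition 4.3.** *For separable strongly weakly compactly generated spaces,* (P) *and* (T) *are equivalent.*

*Proof.* Assume (P). Let $\{x_n\}$ be a uniformly bounded weakly convergent sequence that escapes in measure, and normalize $\mu(S)=1$. We begin as in [Rd, Lemma 2.5 and Proposition 2.6]. Suppose that for every $i\ge2$ there is $k_i$ with
$$\sup_n\mu\{\operatorname{dist}(x_n,k_iW)>2^{-i}\}\le2^{-i}.$$
Then $K=\bigcap_{i\ge2}\{d:\operatorname{dist}(d,k_iW)\le2^{-i}\}$ is weakly compact by (F6), and $\mu\{x_n\in K\}\ge1/2$. This is impossible.

Hence there are $\varepsilon>0$ and indices $n_k$ such that $A_k=\{\operatorname{dist}(x_{n_k},kW)>\varepsilon\}$ has measure greater than $\varepsilon$. By the defining property of $W$, the sequence $\{x_{n_k}\}$ and the sets $A_k$ satisfy the hypothesis of Lemma A(a). This contradicts (P). $\square$

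**4.2. Differentiability in measure without pointwise differentiability.** The hypothesis of Do's rule is not necessary, even for scalar strongly convex integrands with Lipschitz derivative.

**Example 4.1.** Let $S=[0,1[$ with Lebesgue measure, and let $E=\mathbb R$. List the dyadic intervals as $J_{2^k+i}=[i2^{-k},(i+1)2^{-k}[$, where $0\le i<2^k$. Put $\kappa(s,r)=1_{J_n}(s)$ if $2^{-n-1}<|r|\le2^{-n}$ with $n\ge1$, and $\kappa(s,r)=0$ otherwise.

Let $f(s,\cdot)$ be the function with Lipschitz derivative that vanishes at $0$ together with its derivative, and whose second derivative is $1+\kappa(s,\cdot)$ a.e. For $\bar x=\bar y=0$,
$$\varphi_t(s,d)=d^2+2d^2\int_0^1(1-\tau)\,\kappa(s,\tau td)\,d\tau .$$
Since $\int_S\kappa(s,r)\,ds\to0$ as $r\to0$, we have $\varphi_t(\cdot,d)\to d^2$ in $L^1$ for every $d$. This gives (2.3), while (2.4) follows from $\varphi_t(s,d)\ge d^2$. By Theorems 3.1 and 3.2,
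$$I''_f(0,0;h)=\int_0^1h(s)^2\,ds\quad\text{for all }h\in L^p,\ 1\le p<+\infty.$$

Now fix $s$. It belongs to infinitely many $J_n$, and for these $n$ we have $\varphi_{2^{-n}}(s,1)\ge5/4$. It also misses arbitrarily long runs $J_n,\dots,J_{n+l-1}$, and then $\varphi_{2^{-n}}(s,1)\le1+2^{1-l}$. The functions $\varphi_t(s,\cdot)$ are equi-Lipschitz on bounded sets, so Mosco convergence would imply pointwise convergence. Hence $f''(s,0,0;\cdot)$ exists for no $s\in S$.

## 5. CONCLUSIONS

For a separable space $E$, a finite complete measure, and $1\le p<+\infty$, the results above sharpen those of Moussaoui and Seeger in three ways.

(a) The integral formulas for $I_f''$ and $\partial^2I_f$ hold, with the derivative in measure, as soon as $I''_f$ exists.

(b) In spaces with property (T), including all reflexive ones, their sufficient condition on $f$ is replaced by a strictly weaker condition that is also necessary.

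(c) Reflexivity is replaced by property (P), which is exactly what Do's rule requires.

Some special cases are accessible by earlier methods. When $E$ is a Hilbert space and $p=2$, convergence in measure can be derived from the resolvent characterization of Mosco convergence [At]; see [BN, No] for the theory on $L^2_{\mathbb R^d}$. Theorem 2.1 uses no resolvents, which is why it covers all separable spaces and $p=1$. For tight sequences, the lower estimate in Theorem 2.2 is close to those in [Gi] and in the Young measure literature cited there. Under the hypotheses of [MS], the first equality in Theorem 3.3 is implicit in [MS, Corollary 3.2].

Two limitations remain. Corollary 3.1(b) is stated with Mackey neighbourhoods, whereas [MS] uses sequences; the two formulations agree when $L^p_E$ is reflexive. Also, we do not know whether (P) implies (T) in general.

## APPENDIX

The following lemma turns escape on varying sets of positive measure into escape on one fixed set.

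**Lemma A.** *Let $E$ be separable and weakly sequentially complete. Let $\{x_n\}$ be uniformly bounded and relatively weakly compact in $L^1_E$, and let $A_n\in\mathcal A$ satisfy $\liminf\mu(A_n)>0$.*

(a) *Suppose that, for a.e. $s$, there is no weakly convergent subsequence $\{x_{n_k}(s)\}$ with $s\in A_{n_k}$ for all $k$. Then $E$ fails* (P).

(b) *Suppose that $\mu(A_n\cap\{x_n\in K\})\to0$ for every weakly compact $K\subset E$. Then $E$ fails* (T).

*Proof.* Passing to a subsequence, assume that $1_{A_n}\to\theta\ne0$ weak\* in $L^\infty$. Choose $c\in\,]0,1[$ such that $B=\{\theta\ge2c\}$ has positive measure. For each measurable $R\subset B$, we have $\mu(R\cap A_n)\ge c\mu(R)$ for all large $n$.

For each $k$ we can therefore choose, inductively in $j\geq1$, indices $n(k,j)\ge k$ such that the disjoint sets
$$D_{k,j}=A_{n(k,j)}\cap\Big(B\setminus\bigcup_{i<j}D_{k,i}\Big)$$
satisfy $\mu\big(B\setminus\bigcup_{i\le j}D_{k,i}\big)\le(1-c)^j\mu(B)$. On the measure space $B$, define
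$$y_k=\sum_{j\ge1}1_{D_{k,j}}\,x_{n(k,j)}.$$
This sequence is uniformly bounded. For fixed $J$, the sums of the first $J$ terms form a relatively weakly compact set by (F5). The remainders have $L^1$ norm $O((1-c)^J)$, uniformly in $k$. By (F6), $\{y_k\}$ has a weakly convergent subsequence. It remains to show that $\{y_k\}$ escapes.

For a.e. $s\in B$ and every $k$, we have $y_k(s)=x_n(s)$ for some $n\ge k$ with $s\in A_n$. In case (a), it follows that $\{y_k\}$ escapes pointwise. In case (b), for every weakly compact $K$ and every $J$,
$$\mu\{s\in B:y_k(s)\in K\}\le J\sup_{n\ge k}\mu(A_n\cap\{x_n\in K\})+(1-c)^J\mu(B).$$
Letting $k\to\infty$ and then $J\to\infty$ shows that $\{y_k\}$ escapes in measure. $\square$
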